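# Exact Gaussian Equivalence in Fixed Dimension with Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of kernel ridge regression is often predicted from the kernel spectrum alone, by a formula that treats the eigenfunctions as independent Gaussian variables. For eigenvalues with decay exponent $\alpha$, it asserts that the risk of interpolation tends to $\alpha$ times the noise variance. However, its proofs near interpolation rely on concentration properties that standard kernels lack in fixed dimension. In this work we characterise when the formula gives the pointwise risk of a homogeneous kernel. Under a capacity condition, this happens if and only if a single fourth moment, the spectral energy, tends to zero. The criterion holds for every dot-product kernel on the sphere as soon as the dimension diverges, however slowly. In fixed dimension it fails for isotropic Sobolev kernels, but holds for tensor-product kernels in every dimension $d\ge2$. For the latter we remove the ridge and prove the predicted limit when $\alpha<d+1$. In particular, the risk of interpolation with $e^{-\gamma\|x-x'\|_1}$ tends to exactly twice the Bayes risk, for every $d\geq 2$ and every positive Hölder density on the cube.

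## 1. Introduction

Kernel ridge regression (KRR) is a basic model for understanding predictors that fit noisy data. Its behaviour is hardest to describe when the ridge is so small that the effective dimension is comparable to the sample size $n$. The empirical covariance then fails to approximate the population covariance, and the noise contributes a constant to the risk.

The usual tool in this regime is a self-consistent formula involving the kernel eigenvalues. It arose for Gaussian process learning curves (Sollich & Halees, 2002) and was developed for KRR by Bordelon et al. (2020), Jacot et al. (2020) and Simon et al. (2023). Mallinar et al. (2022) deduced from it that interpolation with eigenvalues $j^{-\alpha}$ has limiting risk $\alpha\sigma^2$, where $\sigma^2$ is the noise variance. They called this behaviour tempered overfitting.

The formula is a theorem for features with independent coordinates or convex concentration (Cheng & Montanari, 2024). For kernels, it has been proved when the dimension grows polynomially with $n$ (Xiao et al., 2022), and under concentration assumptions on the eigenfunctions (Misiakiewicz & Saeed, 2024). In fixed dimension, there are lower bounds on the risk of interpolation (Rakhlin & Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023) and upper bounds that may grow with $n$ (Barzilai & Shamir, 2024). The last work also argues that Gaussian assumptions can give inaccurate predictions. This leaves two questions. For which kernels is the formula exact? Is the value $\alpha\sigma^2$ correct for any standard kernel in fixed dimension?

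**Contributions.** We make four contributions: 1) we bound the error of the formula by one explicit quantity, the spectral energy, for all homogeneous kernels; 2) we show that vanishing energy is also necessary for pointwise exactness; 3) we estimate the energy for dot-product, isotropic and product kernels; 4) we prove the limit $\alpha\sigma^2$ for interpolation with product kernels in fixed dimension. This includes the $\ell_1$ Laplace kernel, which underlies random binning and Mondrian features (Rahimi & Recht, 2007; Balog et al., 2016).

**Paper organisation.** Sec. 2 introduces the setting and the formula. Sec. 3 gives the criterion, and Sec. 4 applies it to three families of kernels. Sec. 5 treats interpolation. The longer proofs are in the appendices.

## 2. Kernel regression and the Gaussian design formula

**Tools and notations.** Let $\mu$ be a probability measure on a compact metric space $\mathcal X$. Let $k$ be a continuous positive semidefinite (p.s.d.) kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi$. The operator $\Sigma=\mathbb E\,\phi(X)\otimes\phi(X)$, $X\sim\mu$, has eigenvalues $s_j$ and effective dimension $\mathcal N(\tau)=\sum_j s_j/(s_j+\tau)$. We use $\preceq$ for the p.s.d. order on operators and on kernels. Constants $c,C>0$ may change between lines and never depend on $n$.

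**Problem set-up.** We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ with $X_i\sim\mu$, conditional mean $f^*(X_i)$ and conditional variance $\sigma^2$. The test input $X$ is independent of them. With Gram matrix $K$ and $k_x=(k(x,X_i))_i$, the estimator is
$$\hat f_\lambda(x)=\sum_i w_i(x)Y_i,\qquad w(x)=w_{n,\lambda}(x)=(K+\lambda I)^{-1}k_x .$$
The case $\lambda=0$ is minimum-norm interpolation. The expected excess risk is its noiseless value plus $\sigma^2V_n(\lambda)$, where $V_n(\lambda)=\mathbb E\|w(X)\|^2$.

The vector $w(x)$ attains the posterior variance
$$v_{n,\lambda}(x)=\min_{w\in\mathbb R^n}\Big\|\phi(x)-\sum_iw_i\phi(X_i)\Big\|^2+\lambda\|w\|^2. \tag{1}$$
Thus $v$ decreases when points are added. It is increasing and concave in $\lambda$, with derivative $\|w(x)\|^2$. If $f^*$ is a centred Gaussian process with covariance $k$, the excess risk at $x$ given the inputs is
$$v_{n,\lambda}(x)+(\sigma^2-\lambda)\|w(x)\|^2. \tag{2}$$

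We use two consequences of block inversion for $G=(K+\lambda I)^{-1}$. First, $1/G_{ii}$ is $\lambda$ plus the posterior variance at $X_i$ given the other points. Second, if $G^+$ is the corresponding matrix after inserting a point, then
$$G^+-(G\oplus0)\ \text{ is p.s.d., of rank one and trace at most }1/\lambda. \tag{3}$$

**The Gaussian design formula.** Define $\kappa=\kappa_n(\lambda)$, $\ell_j$ and $\theta$ by
$$\frac\lambda\kappa+\frac{\mathcal N(\kappa/n)}n=1,\qquad \ell_j=\frac{ns_j}{ns_j+\kappa},\qquad\theta=\frac1n\sum_j\ell_j^2 .$$
The formula predicts
$$v_{n,\lambda}\approx\kappa-\lambda,\qquad \|w\|^2\approx V_n^{\rm G}(\lambda):=\frac{\theta}{1-\theta}.$$
For $\lambda>0$ put $\rho=\kappa/\lambda\ge1$. Since $\theta\le1-1/\rho$, implicit differentiation, with $n$ treated as real, gives
$$\partial_\lambda\kappa=1+V_n^{\rm G}\le\rho,\qquad|\partial^2_\lambda\kappa|\le2\rho^2/\lambda,\qquad n\,\partial_n\kappa=-\kappa V^{\rm G}_n. \tag{4}$$

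## 3. Spectral energy

We call $(k,\mu)$ *homogeneous* if a transitive group of homeomorphisms of $\mathcal X$ preserves both $k$ and $\mu$. Examples are dot-product kernels on spheres and translation-invariant kernels on tori, with uniform inputs.

**Definition 1.** Let $z(x)=(n\Sigma+\kappa)^{-1/2}\phi(x)$ and $h(x,x')=\langle z(x),z(x')\rangle$. The *spectral energy* is
$$\mathcal E_n(\lambda)=n\,\mathbb E\,h(X,X')^4,$$
where $X,X'\sim\mu$ are independent.

The function $h$ is the equivalent kernel at ridge $\kappa$. In the homogeneous case the group acts on $\mathcal H$ by unitaries that commute with $\Sigma$, so $h$ is invariant. It follows that
$$\|z(x)\|^2=1-\lambda/\kappa,\qquad |h|\le1,\qquad n\mathbb Eh(x,X)^2=\theta\le1,\qquad n\mathbb Eh(x,X)^4=\mathcal E_n$$
for every $x$. The following lemma shows that the energy controls the fourth moment in every direction of feature space.

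**Lemma 1.** For a homogeneous kernel and any $b\in\mathcal H$, we have $n\,\mathbb E\langle b,z(X)\rangle^4\le\mathcal E_n^{1/3}\|b\|^4$.

*Proof.* Let $\|b\|=1$ and $f=\langle b,z\rangle^2$. Since $n\mathbb E\,z\otimes z\preceq I$, we have $\|f\|_1\le1/n$. Two applications of Cauchy–Schwarz give
$$\|f\|_2^4=\langle b\otimes b,\mathbb E[f\,z\otimes z]\rangle^2\le\mathbb E[f(X)f(X')h(X,X')^2]\le\|f\|_1\|f\|_2\,(\mathcal E_n/n)^{1/2}.$$
Hence $\|f\|_2^3\le\mathcal E_n^{1/2}n^{-3/2}$. ∎

**Theorem 2.** For every homogeneous kernel, every $n$ and every $\lambda>0$,
$$\mathbb E\left|\frac{\kappa}{\lambda+v_{n,\lambda}(X)}-1\right|\le C\rho^3\Big(\mathcal E_n(\lambda)+\frac1n\Big)^{1/18},$$
where $C$ is an absolute constant.

The proof is in Appendix A. Removing one training point changes $v(x)$ by the square of a linear function of $z(x)$. Lemma 1 and the Efron–Stein inequality then give concentration of $v$, and a resolvent identity determines its value.

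To state a converse, we allow the space, the kernel and $\lambda>0$ to depend on $n$. We assume the capacity condition
$$\mathcal N(t\lambda/n)\le c_0\,n\,t^{-a}\quad\text{for all }t\ge1, \tag{C}$$
with fixed $c_0,a>0$. It permits an effective dimension of order $n$, and it implies $\rho\le C$.

**Theorem 3.** For homogeneous kernels satisfying (C), the following are equivalent.

1. $\mathcal E_n(\lambda)\to0$.
2. For every sequence of integers $m\in[n,2n]$,
$$\frac1\lambda\,\mathbb E\big|v_{m,\lambda}(X)-(\kappa_m(\lambda)-\lambda)\big|+\mathbb E\big|\,\|w_{m,\lambda}(X)\|^2-V_m^{\rm G}(\lambda)\big|\to0 .$$

The proof is in Appendix B. The second statement says that the formula gives the pointwise risk (2) along the learning curve. It implies $V_n-V_n^{\rm G}\to0$. The converse concerns this pointwise statement, and does not exclude an accidental agreement of averages.

## 4. Dot-product, isotropic and product kernels

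**Dot-product kernels.** On a sphere, the energy has a bound that does not involve the kernel. We prove it in Appendix C.

**Proposition 4.** For every dot-product kernel on $\mathbb S^d$, $d\geq3$, with uniform inputs and any $\lambda>0$,
$$\mathcal E_n(\lambda)\le C\,(e^{-d/64}+n^{-1/32}),$$
where $C$ is an absolute constant.

Under (C), the formula is therefore exact whenever $d,n\to\infty$, with no relation between them.

**Isotropic kernels.** On $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with uniform inputs, write $k(x,x')=\sum_{\omega\in\mathbb Z^d}s_\omega e_\omega(x-x')$, where $e_\omega(x)=e^{2\pi i\omega\cdot x}$. Then $h=n^{-1}\sum\ell_\omega e_\omega$, and the spectral energy is a weighted additive energy:
$$\mathcal E_n=n^{-3}\sum_{\omega_1+\omega_2=\omega_3+\omega_4}\ell_{\omega_1}\ell_{\omega_2}\ell_{\omega_3}\ell_{\omega_4}.$$
The same count of quadruples appears in the fourth moment of random Vandermonde matrices (Ryan & Debbah, 2009).

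**Proposition 5.** Fix $d\geq1$ and $\alpha>1$. If $s_\omega\asymp(1+\|\omega\|)^{-\alpha d}$ and $\lambda\asymp n^{1-\alpha}$, then (C) holds and both statements of Theorem 3 fail.

*Proof.* We have $\mathcal N(\tau)\le C\tau^{-1/\alpha}$, which gives (C) and $\kappa\asymp\lambda$. Thus $\ell_\omega\ge c$ on a cube of $\asymp n$ frequencies. This cube contains at least $cn^3$ additive quadruples, so $\mathcal E_n\ge c$. ∎

**Product kernels.** Fix $d\ge2$ and $\alpha>1$. A *product kernel of exponent $\alpha$* on $\mathbb T^d$ has
$$s_\omega=\prod_{l=1}^d\hat k_0(\omega_l),\qquad \hat k_0(j)=\hat k_0(-j)>0,\qquad \hat k_0(j)\sim c|j|^{-\alpha}.$$
Products of periodic Matérn kernels of smoothness $\nu$ have $\alpha=2\nu+1$. From now on we write
$$L=\log n,\qquad M=L^{d-1},\qquad\kappa_\star=\kappa_n(0),\qquad \Pi(\omega)=\prod_l\max(1,|\omega_l|).$$

If a nonincreasing sequence is asymptotic to $cj^{-\alpha}$, its ordered $d$-th tensor power is asymptotic to $c'j^{-\alpha}(\log j)^{\alpha(d-1)}$ (Krieg, 2018). The counting function $Z(\tau)=\#\{\omega:s_\omega>\tau\}$ is therefore asymptotic to $c\tau^{-1/\alpha}\log^{d-1}(1/\tau)$. Moreover,
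$$\mathcal N(\tau)=\int_0^\infty\frac{Z(\tau u)}{(1+u)^2}\,du,\qquad\sum_\omega\Big(\frac{s_\omega}{s_\omega+\tau}\Big)^2=\int_0^\infty\frac{2uZ(\tau u)}{(1+u)^3}\,du .$$
By dominated convergence, both are asymptotic to constant multiples of $Z(\tau)$ as $\tau\to0$. The ratio of the second to the first tends to $1-1/\alpha$.

Consequently $\kappa_\star\asymp n^{1-\alpha}M^\alpha$, and (C) holds with $a=1/\alpha$ whenever $\lambda\ge c\kappa_\star$. If $\lambda/\kappa_\star\to t\in[0,\infty)$, then
$$\kappa/\kappa_\star\to y,\qquad\theta\to(1-1/\alpha)\,y^{-1/\alpha},\qquad\text{where }\ t/y+y^{-1/\alpha}=1. \tag{5}$$
In particular, $V_n^{\rm G}(0)\to\alpha-1$.

**Lemma 6.** If $q\ge2$, $N\ge2$ and $|b_\omega|\le\min\{1,(N/\Pi(\omega))^\alpha\}$, then
$$\Big\|\sum b_\omega e_\omega\Big\|_q^q\le C_qN^{q-1}\log^{d-1}N.$$

*Proof.* The Hardy–Littlewood inequality states that $\|f\|_q^q\le C_q\sum_j|\hat f(j)|^q(1+|j|)^{q-2}$ on $\mathbb T$ for $q\geq2$ (Zygmund, 1959, Ch. XII). Applying it in each coordinate in turn bounds the left side by $C_q\sum|b_\omega|^q\Pi(\omega)^{q-2}$. Now sum over dyadic values of $\Pi$, using $\#\{\Pi\le R\}\asymp R\log^{d-1}(2R)$ and $\alpha q>q-1$. ∎

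**Proposition 7.** For a product kernel, $\sup_{\lambda\ge0}\mathcal E_n(\lambda)\le C(\log n)^{-2(d-1)}$.

*Proof.* Since $\kappa\ge\kappa_\star$, we have $\ell_\omega\le C\min\{1,(N/\Pi(\omega))^\alpha\}$ with $N=n/M$. Lemma 6 gives $\mathcal E_n\le Cn^{-3}N^3M=C/M^2$. ∎

**Comparison with Bai & Zhou (2008).** The standard route to such formulas requires $\langle z,Az\rangle$ to concentrate for every bounded operator $A$. This fails for product kernels. If $\lambda\asymp\kappa_\star$ and $A$ shifts frequencies by one unit, then $\langle z,Az\rangle$ is a nonconstant character with amplitude of order one. Lemma 1 gives concentration for the random resolvent, which is all that the argument needs.

## 5. Excess risk of interpolation with product kernels

The bound of Theorem 2 degenerates as $\lambda\to0$. For product kernels we can nevertheless remove the ridge.

**Theorem 8.** Let $k$ be a product kernel on $\mathbb T^d$ of exponent $1<\alpha<d+1$, with $d\geq2$ and uniform inputs. Then
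$$\sup_{\lambda\ge0}|V_n(\lambda)-V_n^{\rm G}(\lambda)|\to0 .$$
For every Hölder continuous $f^*$, we have $\mathbb E\|\hat f_0-f^*\|^2_{L^2(\mu)}\to(\alpha-1)\sigma^2$.

For the Laplace kernel, periodicity and uniformity can both be dropped.

**Theorem 9.** Let $k(x,x')=e^{-\gamma\|x-x'\|_1}$ on $[0,1]^d$, with $\gamma>0$ and $d\ge2$. Suppose that $\mu$ has a Hölder continuous density bounded away from zero, and that $f^*$ is Hölder continuous. Then
$$\mathbb E\|\hat f_0-f^*\|^2_{L^2(\mu)}\to\sigma^2 .$$

Appendix D contains the complete proofs, which proceed as follows. Theorem 2 remains accurate at a ridge smaller than $\kappa_\star$ by a small power of $\log n$. A matrix moment bound shows that the fraction of eigenvalues of $K$ near or below this ridge decays faster than every power of $1/\log n$. Their contribution can then be bounded by estimates that lose only logarithmic factors. For Theorem 9, the Markov property of the one-dimensional kernel lets us localise to small cubes on which the density is nearly constant.

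The total risk in Theorem 9 tends to $2\sigma^2$, as for the nearest-neighbour rule, and does not improve with the dimension. The assumption $d\ge2$ is necessary. In dimension one only the two adjacent points receive weight. Their weights converge to $U$ and $1-U$ with $U$ uniform on $[0,1]$, so $V_n(0)\to2/3$.

## 6. Conclusion

For homogeneous kernels satisfying a capacity condition, one fourth moment decides whether the Gaussian design formula gives the pointwise risk. Growing dimension makes this moment small, and so does a product structure in dimension two or higher. The latter yields standard kernels in fixed dimension for which the predicted constant of tempered overfitting is exact.

Two directions remain open. Firstly, our convergence rates are logarithmic, and we do not know the largest range of $\alpha$ for which Theorem 8 holds. Secondly, for deterministic targets we only show that the bias of interpolation vanishes. Determining its exact order and constant would require a version of Theorem 2 for individual eigenfunctions.

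# Supplementary Material

- Appendix A proves the non-asymptotic bound of Theorem 2.
- Appendix B proves a tail bound for the posterior variance and both directions of Theorem 3.
- Appendix C proves Proposition 4.
- Appendix D proves Theorems 8 and 9.

## A. Proof of Theorem 2

Let $Q=n\mathbb E\,z\otimes z$ and $D=I-Q=\kappa(n\Sigma+\kappa)^{-1}$. Set
$$\chi=\mathcal E_n^{1/6}+1/n,\qquad \epsilon=(\rho^2\chi)^{1/3}.$$
The left side of the theorem is at most $\rho$, so we may assume $\rho\epsilon\le1/6$. Write $z_i=z(X_i)$ and
$$W=\rho\sum_iz_i\otimes z_i,\qquad R=(D+\epsilon I+W)^{-1}.$$
Let $R_i$ be $R$ with the $i$-th point removed, and put
$$q_i=\langle z_i,R_iz_i\rangle,\qquad c_i=\frac{\rho}{1+\rho q_i},\qquad \bar q=\mathbb Eq_1,\qquad\bar c=\frac\rho{1+\rho\bar q}.$$
By the Sherman–Morrison formula, $\rho Rz_i=c_iR_iz_i$, and $R_i-R=b_i\otimes b_i$ with $\|b_i\|^2\le\|R_i\|\le1/\epsilon$.

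A superscript $0$ denotes the same objects with $\epsilon=0$. Since
$$v_{n,\lambda}(x)=\Big\langle\phi(x),\Big(I+\lambda^{-1}\sum_i\phi(X_i)\otimes\phi(X_i)\Big)^{-1}\phi(x)\Big\rangle=\kappa\langle z(x),R^0z(x)\rangle,$$
we have $c_i^0=\kappa G_{ii}$.

**Concentration.** By homogeneity, $\mathbb E[q_1\mid X_1]=\bar q$. Removing a further point $X_j$ changes $q_1$ by $\langle b,z_1\rangle^2$, where $b$ is independent of $X_1$ and $\|b\|^2\le1/\epsilon$. The Efron–Stein inequality, conditionally on $X_1$, and Lemma 1 give $\operatorname{Var}q_1\le\mathcal E_n^{1/3}/\epsilon^2$. As $|c_1-\bar c|=c_1\bar c\,|q_1-\bar q|$ and $c_1,\bar c\le\rho$, we obtain
$$\mathbb E|c_1-\bar c|\le\rho^2\chi/\epsilon=\epsilon^2. \tag{6}$$

**The fixed point.** We follow the usual resolvent argument, as in Bai & Zhou (2008). Let $B=\bar cQ(D+\epsilon I+\bar cQ)^{-1}$. It is trace class, $0\preceq B\preceq I$, and $B(D+\epsilon I)=\bar c(I-B)Q$. Multiplying $I=(D+\epsilon I+W)R$ by $B$ and taking expected traces gives
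$$\frac{\operatorname{tr}B}n=\frac{\bar c}n\,\mathbb E\operatorname{tr}\big((I-B)QR\big)+\mathbb E\big[c_1\langle R_1z_1,Bz_1\rangle\big].$$
Replacing $R$ by $R_1$ costs at most $\rho/(n\epsilon)\le\epsilon$. Replacing $c_1$ by $\bar c$ costs at most $\epsilon$, by (6). Since $z_1$ is independent of $R_1$, the right side then becomes
$$\frac{\bar c}n\,\mathbb E\operatorname{tr}(QR_1)=\bar c\,\bar q=1-\bar c/\rho.$$
Thus $|F(\bar c)-1|\le2\epsilon$, where
$$F(t)=\frac t\rho+\frac1n\sum_j\frac{t\ell_j}{1-\ell_j+\epsilon+t\ell_j}.$$
We have $F'\ge1/\rho$ and $F(1)=1/\rho+(1-1/\rho)/(1+\epsilon)\in[1-\epsilon,1]$. Hence
$$|\bar c-1|\le3\rho\epsilon. \tag{7}$$
In particular, $\bar q\le1/\bar c\le2$.

**Removing $\epsilon$.** Let $P=(D+W)^{-1/2}W(D+W)^{-1/2}$, so that $0\preceq P\preceq I$ and $\operatorname{tr}P\le n$. We have $c_i\ge c_i^0$ and $\rho\langle z_i,Rz_i\rangle=1-c_i/\rho$. As $R$ and $R^0$ commute,
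$$\sum_i(c_i-c_i^0)=\rho\operatorname{tr}\big(W(R^0-R)\big)=\rho\epsilon\operatorname{tr}(PR).$$
Moreover, $R=R^{1/2}(D+Q)R^{1/2}\preceq I+R^{1/2}QR^{1/2}$. This gives $\mathbb E\operatorname{tr}(PR)\le n+n\bar q\le3n$, and so $\mathbb E|c_1-c_1^0|\le3\rho\epsilon$.

Together with (6) and (7), we get $\mathbb E|\kappa G_{11}-1|\le7\rho\epsilon$. This concerns prediction from $n-1$ points. By (3) and exchangeability, passing to $n$ points costs at most $\rho/n$. ∎

## B. Proof of Theorem 3

### B.1 Tails of the posterior variance

**Lemma 10.** For a homogeneous kernel satisfying (C), an integer $2\le J\le n$ and $t\ge1$,
$$\mathbb P(v_{n,\lambda}(X)>t\lambda)\le(2Jc_0t^{-a})^J .$$
In particular, every moment of $v_{n,\lambda}(X)/\lambda$ stays bounded as $n\to\infty$.

*Proof.* We start with an exchangeability argument of the kind used by Mourtada & Rosasco (2022). Let $m=\lfloor n/J\rfloor+1$ and $b=t\lambda$, and let $K$ be the Gram matrix of $m$ points. Concavity of $A\mapsto\operatorname{tr}A(A+b)^{-1}$, applied in feature space, gives
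$$\mathbb E\frac{v_{m-1,b}}{v_{m-1,b}+b}=\frac1m\mathbb E\operatorname{tr}K(K+b)^{-1}\le\frac{\mathcal N(b/m)}m\le Jc_0t^{-a}.$$
Hence $\mathbb P(v_{m-1,\lambda}(x)>b)\le2Jc_0t^{-a}$, and by homogeneity this holds for every fixed $x$. The sample contains $J$ independent subsamples of size $m-1$. The variance $v_{n,\lambda}(x)$ is at most the smallest of their posterior variances. ∎

We also record that, for a positive random variable $U$, Cauchy–Schwarz gives
$$\mathbb E|U-1|\le\big(\mathbb E|U^{-1}-1|\big)^{1/2}\big(\mathbb E[U|U-1|]\big)^{1/2}. \tag{8}$$

Rescale the kernel so that $\lambda=1$. For $m\in[n,2n]$ and $\lambda'\in[1/2,2]$, (C) and (4) give $\kappa_m(\lambda')\asymp1$. The corresponding kernels $h$ are therefore comparable in the p.s.d. order. By the Schur product theorem, so are their fourth powers. Integrating yields
$$\mathcal E_m(\lambda')\asymp\mathcal E_n(1). \tag{9}$$

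### B.2 Sufficiency

Theorem 2, Lemma 10, (8) and (9) give $\mathbb E|\lambda'+v_{m,\lambda'}-\kappa_m(\lambda')|\to0$ for every $\lambda'\in[1/2,2]$. By concavity, for $0<\delta\le1/2$,
$$\frac{v_{m,1+\delta}-v_{m,1}}\delta\le\|w_{m,1}\|^2\le\frac{v_{m,1}-v_{m,1-\delta}}\delta .$$
With (4), this gives $\limsup\mathbb E\big|\|w_{m,1}\|^2-V_m^{\rm G}\big|\le C\delta$. Let $\delta\to0$.

### B.3 Necessity

Take $m=2n$, and let $w,h,\kappa$ refer to this sample size. Since $\|w\|^2\le v_m$, all moments of $\|w(X)\|$ are bounded.

**Individual weights vanish.** The objective in (1) exceeds its minimum by at least the squared distance to the minimiser. Hence $v_{m'}-v_m\ge\sum_{j>m'}w_j^2$ for $m'<m$.

Fix $\eta>0$ and take $m'=\lfloor(1-\delta)m\rfloor$. By (4), a small fixed $\delta$ ensures $\kappa_{m'}-\kappa_m\le\eta^2/2$ for large $n$. Exchangeability and the second statement of the theorem give
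$$\delta\,\mathbb P\big(\max_j|w_j(X)|>\eta\big)\le\mathbb P\big(v_{m'}(X)-v_m(X)>\eta^2\big)\to0.$$
By uniform integrability,
$$\mathbb E\max_jw_j(X)^2\to0. \tag{10}$$

**The mean we|ight equals the equivalent kernel asymptotically.** Let $\Gamma$ and $\Gamma^+$ be the posterior covariance kernels $k(x,x')-k_x^\top(K+I)^{-1}k_{x'}$ given the first $m-1$ and $m$ points. With $U=1+\Gamma(X_m,X_m)$, we have
$$\Gamma(x,X_m)=Uw_m(x),\qquad (\Gamma-\Gamma^+)(x,x')=Uw_m(x)w_m(x').$$
Set $\bar w(x,x')=\mathbb E[w_m(x)\mid X_m=x']$, and identify kernels with integral operators on $L^2(\mu)$. Since $\Gamma^+(x,x')=k(x,x')-\sum_iw_i(x)k(X_i,x')$, we have $\mathbb E\Gamma^+=k-m\bar wk$.

By hypothesis, Lemma 10 and (4), $\mathbb E(U-\kappa)^2\to0$. By homogeneity, this expectation is unchanged on conditioning on $X_m$. Since $\Gamma$ is independent of $X_m$, conditional Cauchy–Schwarz gives
$$\|\mathbb E\Gamma-\kappa\bar w\|_{\rm HS}^2\le\mathbb E(U-\kappa)^2\;\mathbb Ew_m(X)^2=o(1/m).$$
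By Hölder's inequality,
$$\|\mathbb E\Gamma-\mathbb E\Gamma^+\|_{\rm HS}\le\mathbb E[Uw_m^2]\le(\mathbb Ew_m^2)^{3/4}(\mathbb E[U^4w_m^2])^{1/4}=O(m^{-3/4}).$$
Thus $\|\bar w(\kappa+mk)-k\|^2_{\rm HS}=o(1/m)$. As $h=k(\kappa+mk)^{-1}$ and $\kappa\ge1$, we conclude that $m\|\bar w-h\|_{\rm HS}^2\to0$.

**The energy vanishes.** Since $m\mathbb Eh^6\le1$,
$$\mathcal E_m=m\mathbb E[\bar wh^3]+o(1)=\mathbb E\sum_jw_j(X)h(X,X_j)^3+o(1).$$
The last sum is at most $\max_j|w_j|\sum_jh(X,X_j)^2$, and $\mathbb E(\sum_jh(X,X_j)^2)^2\le\theta^2+\mathcal E_m\le2$. Cauchy–Schwarz and (10) give $\mathcal E_m\to0$. We conclude by (9). ∎

## C. Proof of Proposition 4

Write $h(x,x')^2=g(\langle x,x'\rangle)$. Then $0\le g\le1$ and $\mathbb Eg\le1/n$. Fix $x$ and $|t|<1$, and let $Y,Y'$ be independent and uniform on $\{y\in\mathbb S^d:\langle x,y\rangle=t\}$. The kernel $g$ has feature map $z\otimes z$, of norm at most one. Hence
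$$g(t)^2\le\|\mathbb E\,z(Y)\otimes z(Y)\|^2=\mathbb Eg(\langle Y,Y'\rangle).$$

The inner product of two independent uniform points of $\mathbb S^d$ has density $c_d(1-u^2)^{(d-2)/2}$, where $c_d$ increases with $d$. We have $\langle Y,Y'\rangle=t^2+(1-t^2)\xi$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. The density of $\langle Y,Y'\rangle$ relative to the former law is therefore
$$\frac{c_{d-1}}{c_d}\,(1-t^2)^{-d/2}(1-\xi^2)^{-1/2}\Big(1+t^2\frac{1-\xi}{1+\xi}\Big)^{-(d-2)/2}.$$
For $|\xi|\le1/2$, this is at most $2(1-t^2)^{-d/2}e^{-dt^2/8}$. Also $\mathbb P(|\xi|>1/2)\le2e^{-d/8}$. It follows that
$$g(t)^2\le\frac2n(1-t^2)^{-d/2}e^{-dt^2/8}+2e^{-d/8}.$$

Let $\eta=2(e^{-d/16}+n^{-1/8})^{1/4}$. We may assume $\eta\le1$, since $\mathcal E_n\le1$. If $g(t)\ge\eta$, then
$$n(1-t^2)^{d/2}\le4\eta^{-2}e^{-dt^2/8}.$$
When $t^2\ge1/2$, the exponential is at most $e^{-d/16}$. Otherwise, $e^{-dt^2}\le(1-t^2)^{d/2}\le4/(n\eta^2)$. In both cases
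$$n(1-t^2)^{d/2}\le C\eta^{-3}(e^{-d/16}+n^{-1/8})\le C\eta.$$
Apply this to a point $t$ of least modulus in $\{g\ge\eta\}$, and use $\mathbb P(|\langle X,X'\rangle|\ge|t|)\le(1-t^2)^{d/2}$. We obtain $n\mathbb P(g\ge\eta)\le C\eta$. Finally,
$$\mathcal E_n=n\mathbb Eg^2\le\eta+n\mathbb P(g\ge\eta)\le C\eta. \qquad ∎$$

## D. Proofs of Theorems 8 and 9

For Theorem 9, we take $\alpha=2$ and compute $\kappa_n$ and $\kappa_\star$ from the periodic kernel $k^{\rm per}$ of Section D.3. Throughout, $n$ is large.

### D.1 Removing the ridge

We will verify four properties in each setting.

**(P1)** We have $\mathbb Ev_{n,0}(X)\le C\kappa_\star$. There are a constant $c_1\in(0,1]$ and differentiable functions $\bar\kappa=\bar\kappa_n$ such that, for $0<\lambda\le\kappa_\star$,
$$|\lambda+\mathbb Ev_{n,\lambda}(X)-\bar\kappa(\lambda)|\le C\kappa_\star(\kappa_\star/\lambda)^{3/2}L^{-c_1}.$$
Moreover, $\bar\kappa'(\lambda)\to\alpha$ whenever $\lambda/\kappa_\star\to0$.

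**(P2)** We have $K\succeq\operatorname{diag}(\vartheta_i)$, where $\vartheta_i>0$ and $\mathbb E\vartheta_i^{-r}\le Cn^{(\alpha-1)r}$ for some $r>1$.

**(P3)** For all $\epsilon\in(0,1]$ and $A>0$, the expected number of eigenvalues of $K$ below $\kappa_\star L^{-\epsilon}$ is $O(nL^{-A})$.

**(P4)** Outside an event $\mathcal B$, whose probability is $O(n^{-A})$ for every $A$, all $f\in\mathcal H$ satisfy
$$\|f\|_{L^2(\mu)}^2\le\frac Cn\sum_if(X_i)^2+n^{-\alpha}L^C\|f\|_{\mathcal H}^2.$$

**Proposition 11.** In either setting, (P1)–(P4) imply $V_n(0)\to\alpha-1$. They also imply that the noiseless risk of interpolation vanishes for Hölder continuous $f^*$.

*Proof.* Set $\epsilon=c_1/6$, $t=\kappa_\star L^{-\epsilon}$ and $\lambda=\kappa_\star L^{-2\epsilon}$. Write $u(s)=s+\mathbb Ev_{n,s}$. Concavity gives
$$\frac{u(2\lambda)-u(\lambda)}\lambda\le1+V_n(\lambda)\le\frac{u(\lambda)-u(\lambda/2)}{\lambda/2}.$$
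By (P1), replacing $u$ by $\bar\kappa$ changes these quotients by $O(L^{5\epsilon-c_1})=o(1)$. The mean value theorem then yields $V_n(\lambda)\to\alpha-1$.

Let $P$ be the spectral projector of $K$ onto $[0,t)$. As $w_{n,0}=(I+\lambda K^{-1})w_{n,\lambda}$,
$$V_n(\lambda)\le V_n(0)\le(1+\lambda/t)^2V_n(\lambda)+\mathbb E\|Pw_{n,0}(X)\|^2 .$$
It remains to show that the last term vanishes.

Let $(\eta_i,\xi_i)$ be orthonormal eigenpairs of $K$. The function $f_i=\langle\xi_i,w_{n,0}(\cdot)\rangle$ interpolates $\xi_i$ and has $\|f_i\|_{\mathcal H}^2=1/\eta_i$. The term in question equals $\mathbb E\sum_{\eta_i<t}\|f_i\|^2_{L^2(\mu)}$.

By (P2) and eigenvalue monotonicity, $n^{-1}\mathbb E\operatorname{tr}K^{-r}\le Cn^{(\alpha-1)r}$. Put $\varphi=n^{-1}\mathbb E\operatorname{rank}P$. By (P4) and Hölder's inequality, the contribution outside $\mathcal B$ is at most
$$C\varphi+n^{1-\alpha}L^C\varphi^{1-1/r}\big(n^{-1}\mathbb E\operatorname{tr}K^{-r}\big)^{1/r}\le CL^C\varphi^{1-1/r}.$$
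This vanishes by (P3). On $\mathcal B$ we use $\|f\|_{L^2(\mu)}\le C\|f\|_{\mathcal H}$, which bounds the contribution by $Cn^\alpha\mathbb P(\mathcal B)^{1-1/r}\to0$.

For the bias, let $\mathcal If$ denote the interpolant of the values of $f$. By (P2), $\|\mathcal Ig\|_{\mathcal H}^2\le\|g\|_\infty^2\sum_i\vartheta_i^{-1}$. Using (P4), and treating $\mathcal B$ as above, we get
$$\mathbb E\|\mathcal Ig\|^2_{L^2(\mu)}\le CL^C\|g\|_\infty^2.$$
For $f\in\mathcal H$, (1) and (P1) give $\mathbb E\|\mathcal If-f\|_{L^2(\mu)}^2\le C\kappa_\star\|f\|_{\mathcal H}^2$.

In both settings the RKHS norm is dominated by a $C^j$ norm for some $j$. Mollifying $f^*$ therefore gives $f^*=f+g$, with $\|f\|^2_{\mathcal H}\le n^{(\alpha-1)/2}$ and $\|g\|_\infty\le n^{-c}$. Both contributions vanish. ∎

### D.2 Product kernels on the torus

**Proof of (P1).** For $\lambda\le\kappa_\star$, we have $\kappa\asymp\kappa_\star$. Lemma 10 gives $\mathbb Ev_{n,\lambda}^2\le\mathbb Ev_{n,\kappa_\star}^2\le C\kappa_\star^2$. Theorem 2 and Proposition 7 give
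$$\mathbb E\Big|\frac\kappa{\lambda+v_{n,\lambda}}-1\Big|\le C(\kappa_\star/\lambda)^3L^{-1/9}. \tag{11}$$
By (8), (4) and (5), the property holds with $\bar\kappa=\kappa$ and $c_1=1/18$.

**Proof of (P2).** We use disjoint bumps, as in Rakhlin & Zhai (2019). For distinct $x_i\in\mathbb T$, let $g_i$ be the distance from $x_i$ to its nearest neighbour. Take a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. The functions $\psi((\cdot-x_i)/g_i)$ have disjoint supports, so
$$\Big\|\sum_iy_i\psi\big((\cdot-x_i)/g_i\big)\Big\|_{H^s}^2\le C\sum_iy_i^2g_i^{1-2s}$$
for integers $s\ge0$. Interpolating this linear map between weighted $\ell_2$ spaces gives the same bound for $s=\alpha/2$. The RKHS of $k_0$ is $H^{\alpha/2}(\mathbb T)$, so its Gram matrix dominates $c\operatorname{diag}(g_i^{\alpha-1})$.

Keeping only the frequencies on the $l$-th axis shows that $k(x,x')\succeq c\,k_0(x_l,x_l')$. Averaging over $l$, we may take $\vartheta_i=c\max_lg_{il}^{\alpha-1}$, where $g_{il}$ is the gap of $X_i$ in coordinate $l$. A union bound over the choice of a neighbour in each coordinate gives
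$$\mathbb P\big(\max_lg_{il}\le u/n\big)\le Cu^d.$$
This is valid for any bounded density. Thus (P2) holds for $1<r<d/(\alpha-1)$. This is the only use of $\alpha<d+1$.

**Proof of (P3).** Put $\delta=L^{-\epsilon/\alpha}$, $N=n/(\delta M)$ and $\Lambda=\{\omega\ne0:\Pi(\omega)\le N\}$. Then $|\Lambda|\asymp n/\delta$. The real p.s.d. matrix
$$H_{ij}=|\Lambda|^{-1}\sum_{\omega\in\Lambda}e_\omega(X_i-X_j)$$
has unit diagonal, and
$$K\succeq c|\Lambda|N^{-\alpha}H\succeq c\,\delta^{\alpha-1}\kappa_\star H\succeq2\kappa_\star L^{-\epsilon}H.$$
It suffices to count the eigenvalues of $H$ below $1/2$.

Fix a positive multiple $q$ of four, and let $\Delta=(n^{-1}\mathbb E\operatorname{tr}(H-I)^q)^{1/q}$. We use the decoupling argument for matrices with independent columns (see Vershynin, 2012). For $J\subset\{1,\dots,n\}$, let $H^J$ retain the entries of $H$ with exactly one index in $J$. Then $H-I$ is twice the average of $H^J$ over all $J$. Moreover,
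$$H^J=\sum_{j\in J}Z_j,\qquad Z_j=b_j\mathbf e_j^\top+\mathbf e_jb_j^\top,\qquad b_j=\sum_{i\notin J}H_{ij}\mathbf e_i,$$
where the $\mathbf e_i$ are coordinate vectors. Given $(X_i)_{i\notin J}$, the $Z_j$ are independent and centred.

The matrix Rosenthal inequality (Mackey et al., 2014, Cor. 7.4) states that independent centred symmetric matrices satisfy
$$\mathbb E\operatorname{tr}\Big(\sum Z_j\Big)^q\le C_q\Big[\operatorname{tr}\Big(\sum\mathbb EZ_j^2\Big)^{q/2}+\sum\mathbb E\operatorname{tr}Z_j^q\Big].$$
We apply it conditionally. By orthogonality of characters, the conditional variance $\sum\mathbb EZ_j^2$ is at most $C\delta\,(H_{J^cJ^c}\oplus I_J)$. The matrix in parentheses is a block-diagonal part of $H$, so its Schatten norms are at most those of $H$. The first term therefore has expectation at most $C_qn\,[\delta(1+\Delta)]^{q/2}$.

For the second term, $\operatorname{tr}Z_j^q=2\|b_j\|^q$. The scalar Rosenthal inequality, conditionally on $X_j$, and Lemma 6 give
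$$\mathbb E\|b_j\|^q\le C_q\big[(n\mathbb EH_{12}^2)^{q/2}+n\mathbb EH_{12}^q\big]\le C_q\big[\delta^{q/2}+\delta M^{2-q}\big]\le C_q\delta^{q/2},$$
where we used $M^{-2}\le\delta$.

Averaging over $J$ and using convexity, we get $\Delta^2\le C_q\delta(1+\Delta)$. Hence $\Delta\le C_q\sqrt\delta$. The expected number of eigenvalues of $H$ below $1/2$ is at most $n(2\Delta)^q\le C_qn\delta^{q/2}$, and $q$ is arbitrary.

**Proof of (P4).** We use the following Bernstein bound (Rudi et al., 2015, Prop. 8). Suppose that $0<\tau\le\|\Sigma\|$ and $\|(\Sigma+\tau)^{-1/2}\phi(x)\|^2\le\mathcal N_\infty$ for all $x$. Then, with probability at least $1-2\eta$, the empirical covariance $\hat\Sigma$ satisfies
$$\big\|(\Sigma+\tau)^{-1/2}(\Sigma-\hat\Sigma)(\Sigma+\tau)^{-1/2}\big\|\le\frac{2\beta(1+\mathcal N_\infty)}{3n}+\sqrt{\frac{2\beta\mathcal N_\infty}n},\qquad\beta=\log\frac{4\operatorname{tr}\Sigma}{\tau\eta}.$$
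By homogeneity we may take $\mathcal N_\infty=\mathcal N(\tau)$. Choose $\tau$ with $\mathcal N(\tau)=n/L^2$, so that $\tau\asymp(ML^2/n)^\alpha$. With $\eta=e^{-cL^2}$ and $c$ small, the bound is at most $1/2$. Then $\Sigma\preceq2\hat\Sigma+\tau I$, which is (P4).

**Proof of Theorem 8.** Proposition 11 gives the limiting risk and $V_n(0)\to\alpha-1$. For fixed $t>0$, Theorem 3 and Proposition 7 give $V_n(t\kappa_\star)-V_n^{\rm G}(t\kappa_\star)\to0$. By (5), these two nonincreasing functions of $t\in[0,\infty)$ have a common pointwise limit. This limit is continuous and vanishes at infinity, so the convergence is uniform. ∎

### D.3 The $\ell_1$ Laplace kernel on the cube

Let the density $p$ be $\beta$-Hölder, with $0<p_-\le p\le p_+$. For $x,x'\in[0,1]$, define $k_0(x,x')=e^{-\gamma|x-x'|}$ and
$$k_0^{\rm per}(x,x')=\sum_{j\in\mathbb Z}e^{-\gamma|x-x'+j|}=k_0(x,x')+\frac{2\cosh\gamma(x-x')}{e^\gamma-1}. \tag{12}$$
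The Fourier coefficients of $k_0^{\rm per}$ are $2\gamma/(\gamma^2+4\pi^2j^2)$. Its $d$-th tensor power $k^{\rm per}$ is thus a product kernel of exponent $2<d+1$.

The RKHSs of $k_0$ and $k_0^{\rm per}$ are $H^1[0,1]$ and $H^1(\mathbb T)$, with equivalent norms. Let $F:\mathbb T^d\to[0,1]^d$ act in each coordinate by $u\mapsto2|u|$ for $|u|\le1/2$. It maps the uniform measure to the uniform measure. In one dimension, the inclusion $H^1(\mathbb T)\to H^1[0,1]$ is bounded, and so is $f\mapsto f\circ F$ in the opposite direction. Tensorising the resulting kernel inequalities gives
$$k^{\rm per}\preceq Ck,\qquad k(F\cdot,F\cdot)\preceq Ck^{\rm per}. \tag{13}$$

**Proof of (P2)–(P4).** The first inequality in (13) transfers (P2).

By rejection sampling, with probability $1-e^{-cn}$ our sample is contained in a uniform sample of size $\lceil2p_+n\rceil$. A principal submatrix has no more eigenvalues below a given level than the full matrix. Hence (P3) follows from (13) and the torus version with $\epsilon/2$.

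Conversely, since $p\geq p_-$, with probability $1-e^{-cn}$ our sample contains a uniform sample of size $\lfloor p_-n/2\rfloor$. Write the latter as the image under $F$ of a uniform sample on the torus. The second inequality in (13) then transfers (P4). Together with (1), Lemma 10 and the bound $v\le1$ on the exceptional event, it also gives
$$\mathbb Ev_{n,\lambda}(X)^2\le C\kappa_\star^2\qquad(0\le\lambda\le\kappa_\star). \tag{14}$$

**Localisation.** Let $b=\lceil L^{1/(20d)}\rceil$, and partition $[0,1]^d$ into $b^d$ equal cubes. Let $k_0^{\rm D}$ be the covariance of the Gaussian process with kernel $k_0$, conditioned on its values at $0,1/b,\dots,1$. Let $k^{\rm D}$ be its $d$-th tensor power. The process is Markov, so $k^{\rm D}$ vanishes between different cubes.

Consider an i.i.d. sample of size $\asymp n$ from a bounded density, and let $0<\lambda\le\kappa_\star$. Let $G'$ be the regularised inverse Gram matrix of $k'\in\{k,k^{\rm per}\}$, and $G^{\rm D}$ that of $k^{\rm D}$. We claim that
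$$\mathbb E\sum_i|G'_{ii}-G^{\rm D}_{ii}|\le\frac{Cnb\,\kappa_\star}{\lambda^2L}. \tag{15}$$

The kernel $k_0-k_0^{\rm D}$ is p.s.d., of rank $b+1$ and diagonal at most one. The last term of (12) is a difference of two bounded rank-one p.s.d. kernels. Telescoping the tensor product therefore writes $k'-k^{\rm D}$ as a signed sum of at most $3d$ kernels $k_1\otimes k_2$, up to the order of coordinates. Here $k_1$ is p.s.d. in one coordinate, with rank at most $b+1$ and bounded diagonal. The kernel $k_2$ is p.s.d. and dominated by $Ck_0^{\otimes(d-1)}$.

By (12), the eigenvalues of $k_0$ for Lebesgue measure are $O(j^{-2})$. Those of $k_2$ are thus $O(j^{-2}\log^{2d-4}(2j))$. Truncate its Mercer expansion after $\lceil n/(bL)\rceil$ terms. The remainder has trace at most $CbL^{2d-3}/n\le Cb\kappa_\star/L$.

Consequently, the two Gram matrices differ by a matrix of rank at most $Cn/L$, plus a matrix $E$ whose trace norm satisfies $\mathbb E\|E\|_1\le Cnb\kappa_\star/L$. The resolvent identity and the bound $\|G'-G^{\rm D}\|\le1/\lambda$ give
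$$\|G'-G^{\rm D}\|_1\le\frac{Cn}{L\lambda}+\frac{\|E\|_1}{\lambda^2}.$$
This proves (15).

**Proof of (P1).** Let $S$ consist of $n+1$ independent points from $\mu$. For a cube $T$ of the partition, set $n_T=\lceil n\inf_Tp\rceil$ and $\kappa_T=\kappa_{n_T}(\lambda)\asymp\kappa_\star$. Let $S_T$ consist of $n_T+1$ independent uniform points of $[0,1]^d$. For a kernel $k'$ and a sample $S'$ with regularised inverse Gram matrix $G'$, define
$$\Psi_T(k',S')=\sum_{x_i\in S'\cap T}|\kappa_TG'_{ii}-1|.$$
Write $\varrho=\kappa_\star/\lambda$. By (11) and (15),
$$\mathbb E\Psi_T(k^{\rm D},S_T)\le Cn\varrho^3bL^{-1/9}.$$

The quantity $\Psi_T(k^{\rm D},\cdot)$ depends only on the points in $T$. By (3), inserting or deleting one of them changes it by at most $C\varrho$.

The sizes of $S\cap T$ and $S_T\cap T$ are binomial. Their standard deviations are $O(\sqrt n)$, and their means differ by $O(nb^{-d-\beta}+1)$. The conditional laws of their points differ by $O(b^{-\beta})$ in total variation. The two sets can thus be coupled so that their symmetric difference has expected size $O(nb^{-d-\beta}+\sqrt n)$. Using (15) once more, we obtain
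$$\mathbb E\Psi_T(k,S)\le C\varrho^3\big(nbL^{-1/9}+nb^{-d-\beta}+\sqrt n\big).$$

Sum over the cubes and use exchangeability. If $T(X)$ is the cube containing $X$, then
$$\mathbb E\Big|\frac{\kappa_{T(X)}}{\lambda+v_{n,\lambda}(X)}-1\Big|\le C\varrho^3\big(b^{d+1}L^{-1/9}+b^{-\beta}\big)\le C\varrho^3L^{-c}.$$
By (8) and (14), the estimates in (P1) hold with $\bar\kappa(\lambda)=\sum_T\mu(T)\,\kappa_{n_T}(\lambda)$. Since $n_T\asymp n$ uniformly in $T$, (4) and (5) give $\bar\kappa'(\lambda)\to2$ whenever $\lambda/\kappa_\star\to0$. Theorem 9 now follows from Proposition 11. ∎
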